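\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[a4paper, margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the limit theorem for close hypotheses about Weibull and log-Weibull type tails\par}
\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Two models may agree on the bulk of a sample and still assign very different probabilities to rare events. A choice between their tails must then rest on the largest observations. Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an independent sample with density $f(x,\gamma)$, taken from a family
\[f(x,\theta)=\exp(-S(x,\theta))\]
with infinite right endpoint, and let $\Fb(x,\theta)=\int_x^\infty f(y,\theta)\,dy$. Conditionally on $X_{(n-k)}$, the likelihood ratio of the $k$ largest observations for $\gamma+t$ against $\gamma$ is
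\begin{equation}\label{R}
R_n(u)=\prod_{i=0}^{k-1}\frac{f(X_{(n-i)},\gamma+t)\big/\Fb(X_{(n-k)},\gamma+t)}{f(X_{(n-i)},\gamma)\big/\Fb(X_{(n-k)},\gamma)}.
\end{equation}
Here $k=k_n\to\infty$, $n/k\to\infty$, and the small step $t$ is proportional to a fixed real number $u$. Up to normalizing constants, the main examples are the Weibull-type, normal and Gumbel-type families
\[S=x^\theta\ \ (\theta>1),\qquad S=\frac{x^2}{2\theta}\ \ (\theta>0),\qquad S=e^{\theta x}-\theta x\ \ (\theta>0),\]
and the log-Weibull-type and log-normal families
\[S=(\ln x)^\theta\ \ (\theta>1),\qquad S=\frac{(\ln x)^2}{2\theta}+\ln x\ \ (\theta>0).\]

Local asymptotic normality for exceedances over high thresholds was studied by Falk (1995, 1998). The result considered here is Theorem 1 of Rodionov (2016): for Weibull-type tails and logarithmically growing $k$, the variable $\ln R_n(u)$ is asymptotically $N(-u^2/2,u^2)$. His proof expands the tail integrals by Laplace's method, computes four conditional moments and checks Lyapunov's condition. A second computation of the same kind treats log-Weibull-type tails and polynomially growing $k$. We know of no other proof. There is a journal paper on the same problem, Rodionov (2018), whose full text we have not seen; our comments refer to the 2016 preprint.

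In this note both cases follow from one short argument. We compare $R_n(u)$ with the likelihood ratio of two exponential samples, which is explicit. The comparison takes a single $L^2$ estimate and replaces the Laplace expansions, the moment computations and the central limit theorem for arrays. Its tool, the multiplicativity of the Hellinger affinity, is classical: see Kakutani (1948), Le Cam (1986) and, for order statistics, Reiss (1989). The statistic $Z_n$ below and its null distribution appear in Rodionov (2017), where they give a goodness-of-fit test.

The statements in Rodionov (2016) need two corrections. First, the regularity conditions must be read with some uniformity in the parameter, as the original proof tacitly reads them. If they are read pointwise, his Theorem 1 is false. We give a counterexample, state the uniformity we use, and show that it is automatic outside a set of parameters of first category. Second, the centering term in his Theorem 2 must be deleted; with it, that statement fails already for the normal family.

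\section{Main results}

The parameter $\theta$ runs over an open interval $\Gamma$ containing the true value $\gamma$, and $S$ is four times continuously differentiable on $(x_0,\infty)\times\Gamma$. Subscripts denote partial derivatives. For a partial derivative $T$ of $S$ put
\[\rho_T=\frac{\partial_x\ln|T|}{\partial_x\ln S}=\frac{S\,T_x}{S_x\,T}.\]
The first set of conditions in Rodionov (2016) is the following. Each is imposed for every $\theta$, and limits are taken as $x\to\infty$.
\begin{enumerate}
\item[\bf A1] $S/x^{1+\epsilon}\to\infty$ for some $\epsilon=\epsilon(\theta)>0$.
\item[\bf A2] For large $x$, each partial derivative of order at most four either has no zeros or vanishes identically. Those of order at most three have limits in $[-\infty,\infty]$.
\item[\bf A3] Leaving aside derivatives that vanish identically, $\ln|T|/\ln S\to1$ for $T=S_\theta,S_{\theta\theta},S_{\theta\theta\theta}$, and $\rho_T$ has a limit (we allow it to be infinite) for each $T$ of order at most three.
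\end{enumerate}
Define the quantile $a=a_{n/k}$ and the step $t$ by
\begin{equation}\label{t}
\Fb(a,\gamma)=\frac kn,\qquad t=\frac{u}{\sqrt k}\,\frac{S_x(a,\gamma)}{S_{x\theta}(a,\gamma)}.
\end{equation}
This definition presupposes that $S_{x\theta}(x,\gamma)$ does not vanish identically for large $x$.

By Lemma 2 below, A1--A3 imply that for each $\theta$ and each $\eta>0$
\begin{equation}\label{ineq}
S\ge4\ln x,\qquad |S_\theta|\le S^{1+\eta},\qquad |S_{x\theta}|+|S_{x\theta\theta}|\le S^\eta S_x
\end{equation}
for all large $x$. The only uniformity we need is that ``large'' can be chosen independently of $\theta$ near $\gamma$.
\begin{enumerate}
\item[\bf U] For each $\eta>0$ there are a number $x_\eta$ and a neighbourhood $I_\eta$ of $\gamma$ such that (\ref{ineq}) holds for $x\ge x_\eta$, $\theta\in I_\eta$.
\end{enumerate}
Condition U is satisfied whenever A1--A3 hold uniformly near $\gamma$. It is also satisfied by all five families above, for which $S_\theta/S$, $S_{x\theta}/S_x$ and $S_{x\theta\theta}/S_x$ are $O(\ln^2S)$ locally uniformly in $\theta$.

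\begin{theorem}
Assume A1--A3 and U, and let $k\sim(\ln(n/k))^\varepsilon$ for some $\varepsilon>0$. Then
\[\ln R_n(u)\xrightarrow{d}N\left(-\frac{u^2}{2},u^2\right),\qquad n\to\infty.\]
\end{theorem}

The original statement has the additional restriction $\varepsilon<2$ and does not mention uniformity. Its proof, however, applies asymptotic relations obtained for a fixed parameter at points between $\gamma$ and $\gamma+t$, which move with $n$; see the treatment of the term $B_3$ there. The next proposition shows that this step cannot be justified from the pointwise conditions, and says what remains true under them. It is not used in the proofs of the theorems.

\begin{proposition}
(a) Under A1--A3 alone, condition U, and hence the conclusion of Theorem~1, holds for every $\gamma$ outside a set of first category at which (\ref{t}) is defined.

(b) There are a family satisfying A1--A3 and a value $\gamma$ such that $R_n(1)\xrightarrow{P}0$ for $k=\lfloor\ln n\rfloor$.
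\end{proposition}

The plan of the proof is as follows. Put $\Lambda(x)=-\ln\Fb(x,\gamma)$. On the scale $\Lambda$, the excesses over $X_{(n-k)}$ are exactly standard exponential (Lemma 1). On the same scale, $S(x,\gamma+t)-S(x,\gamma)$ has slope $(u+o(1))/\sqrt k$ throughout the range where the excesses lie (Lemma 3). So under the alternative they are nearly exponential with rate $1+u/\sqrt k$. The squared Hellinger error is $o(1/k)$, which is negligible for $k$ observations.

Besides U, this argument uses only two consequences of A1--A3, both at $\theta=\gamma$.
\begin{enumerate}
\item[\bf V1] $S_x>0$ for large $x$, and $S_{xx}/S_x^2\to0$ (a von Mises condition).
\item[\bf V2] $S_{x\theta}/S_x=\ell(S)$ for large $x$, where $\ell$ has no zeros and is slowly varying: $\ell(rs)/\ell(s)\to1$ as $s\to\infty$ for each $r>0$.
\end{enumerate}
These conditions also hold for the log-Weibull-type and log-normal families, with $\ell(s)\sim\gamma^{-1}\ln s$ and $\ell(s)\to-1/\gamma$ respectively. Put
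\[Z_n=\frac1{\sqrt k}\sum_{i=0}^{k-1}\bigl(\Lambda(X_{(n-i)})-\Lambda(X_{(n-k)})-1\bigr).\]

\begin{theorem}
Assume V1, V2 and U, and let $(\ln n)^c\le k\le n^{1-c}$ for some $c>0$ and all large $n$. Then
\[\ln R_n(u)=-uZ_n-\frac{u^2}{2}+o_P(1)\xrightarrow{d}N\left(-\frac{u^2}{2},u^2\right).\]
\end{theorem}

\begin{remark}\rm
This is the corrected form of Theorem 2 of Rodionov (2016), which concerns $k\sim n^\varepsilon$; there $\varepsilon<1$, since $n/k\to\infty$. His conditions B1--B4 contain A2 and A3 and imply $S/\ln x\to\infty$, so they give V2 and (\ref{ineq}) by Lemma 2(a). His proof also uses V1, which we keep as a hypothesis. The original conclusion has $\ln R_n(u)-\sqrt kH(a)$ in place of $\ln R_n(u)$, where, at $\theta=\gamma$,
\[H(x)=\sqrt k\,t\left(E\bigl(S_\theta(X_1,\gamma)\mid X_1>x\bigr)-S_\theta-\frac{S_{x\theta}}{S_x}-\frac{S_{xx\theta}}{S_x^2}+\frac{2S_{xx}S_{x\theta}}{S_x^3}\right).\]
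Under the hypotheses of Theorem 2, that conclusion is true if and only if $\sqrt kH(a)\to0$. The normal family satisfies both B1--B4 and our conditions. At $\gamma=1$, Mills' expansion $f/\Fb=x+x^{-1}-2x^{-3}+10x^{-5}+O(x^{-7})$ gives
\[H(x)=u\left(\frac{1+xf/\Fb-x^2}{2}-1+\frac1{x^2}\right)=\frac{5u}{x^4}+O(x^{-6}).\]
For $k\sim\sqrt n$ we have $a^2\sim\ln n$, so $\sqrt k\,|H(a)|\to\infty$ whenever $u\ne0$.
\end{remark}

\section{Auxiliary lemmas}

The first lemma collects textbook facts about order statistics; see de Haan and Ferreira (2006). Let $P_q$ be the law of $X_1$ given $X_1>q$.

\begin{lemma}
Given $X_{(n-k)}=q$, the $k$ largest observations are distributed as an ordered independent sample from $P_q$. Under $P_q$ the variable $\Lambda(x)-\Lambda(q)$ is standard exponential. Moreover,
\[Z_n\xrightarrow{d}N(0,1),\qquad \Lambda(X_{(n-k)})-\ln(n/k)\xrightarrow{P}0.\]
\end{lemma}
\textbf{Proof.} The first assertion is read off from the joint density $n!\prod f(x_i,\gamma)$ of the order statistics. The second holds because $\Fb(x,\gamma)/\Fb(q,\gamma)$ is uniform under $P_q$. Together with the central limit theorem they give the limit of $Z_n$. Finally, $\Fb(X_{(n-k)},\gamma)$ is a uniform order statistic with mean $(k+1)/(n+1)$ and variance at most $(k+1)/(n+1)^2$, so its ratio to $k/n$ tends to 1 in probability. $\blacksquare$

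\medskip
The second lemma extracts what we need from A1--A3.

\begin{lemma}
(a) Assume A2, A3 and $S/\ln x\to\infty$. Then V2 holds, and for each $\theta$ and $\eta>0$ the inequalities (\ref{ineq}) hold for large $x$. If the assumptions hold uniformly near $\gamma$, then U holds.

(b) Conditions A1--A3 imply V1.
\end{lemma}
\textbf{Proof.} (a) Since $S\to\infty$, condition A2 gives $S_x>0$ for large $x$. Let $T$ be $S_\theta$ or $S_{\theta\theta}$. Unless $T$ vanishes identically, l'Hospital's rule identifies the limit of $\rho_T$ as $\lim\ln|T|/\ln S=1$. Hence
\[\frac{T_x}{S_x}\sim\frac TS,\qquad \frac{|T|}{S}=S^{o(1)}.\]
This gives (\ref{ineq}), uniformly in $\theta$ if the assumptions are uniform. For $T=S_\theta$ and $\theta=\gamma$, the derivative of $\ln|T/S|$ with respect to $\ln S$ is $\rho_T-1\to0$. So $T/S$ is a slowly varying function of $S$, and the same is true of the equivalent function $T_x/S_x$.

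(b) Let $r$ be the limit of $\rho_{S_x}=SS_{xx}/S_x^2$. The positive function $S/S_x$ has derivative tending to $1-r$, so $r\le1$. If $r<0$, then $S$ is eventually concave in $x$, contrary to A1. Thus $r$ is finite and $S_{xx}/S_x^2=O(1/S)$. $\blacksquare$

\medskip
In the last lemma we use two standard properties of a slowly varying function: $\ell(rs)/\ell(s)\to1$ uniformly for $r$ in compact subsets of $(0,\infty)$, and $|\ell(s)|=s^{o(1)}$. See Bingham et al.\ (1987), Theorem 1.2.1 and Proposition 1.3.6. Put
\[L=\ln n,\qquad J_n=\{x:\ cL/2\le\Lambda(x)\le6L\},\qquad D(x)=S(x,\gamma+t)-S(x,\gamma).\]
The interval $J_n$ contains $a$, and its left endpoint tends to infinity.

\begin{lemma}
Under the assumptions of Theorem 2, $t\to0$ and, uniformly in $x\in J_n$,
\[S(x,\gamma+t)\sim S(x,\gamma)\sim\Lambda(x),\qquad \sqrt k\,\frac{D'(x)}{\Lambda'(x)}\to u.\]
\end{lemma}
\textbf{Proof.} First let $\theta=\gamma$. By V1,
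\[\left(\frac{f}{S_x}\right)'=-f\left(1+\frac{S_{xx}}{S_x^2}\right)\sim-f.\]
Also $f/S_x\to0$, because $f\le x^{-4}$ and $(1/S_x)'\to0$. Integration gives the familiar relation $\Fb\sim f/S_x$. Thus $\Lambda'\sim S_x$, and consequently $\Lambda\sim S$. In particular, $S(x,\gamma)/L$ is bounded away from zero and infinity on $J_n$.

Take $\eta=c/4$. By (\ref{t}) and V2, $|t|\le k^{-1/2}L^{o(1)}$. Since $k^{-1/2}\le L^{-2\eta}$, we have
\begin{equation}\label{small}
tL^\eta\to0,\qquad \sqrt k\,t^2L^\eta\to0.
\end{equation}
So for large $n$ the inequalities (\ref{ineq}) hold whenever $x\in J_n$ and $|\theta-\gamma|\le|t|$. All estimates below are uniform on this set.

The second inequality in (\ref{ineq}) says that $|\partial_\theta S^{-\eta}|\le\eta$. Therefore
\[|S(x,\theta)^{-\eta}-S(x,\gamma)^{-\eta}|\le\eta|t|=o(L^{-\eta}),\]
which gives $S(x,\theta)\sim S(x,\gamma)$. The third inequality now yields $|S_{x\theta}|+|S_{x\theta\theta}|\le CL^\eta S_x$ with a constant $C$. By Gronwall's inequality and (\ref{small}), $S_x(x,\theta)\le e^{C|t|L^\eta}S_x(x,\gamma)\le2S_x(x,\gamma)$ for large $n$. Taylor's formula for $S_x$ in the variable $\theta$ then gives
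\[\sqrt k\,\frac{D'(x)}{S_x(x,\gamma)}=u\,\frac{\ell(S(x,\gamma))}{\ell(S(a,\gamma))}+O\bigl(\sqrt k\,t^2L^\eta\bigr)\to u.\]
Since $\Lambda'(x)\sim S_x(x,\gamma)$, the lemma follows. $\blacksquare$

\section{Proofs}

\textbf{Proof of Theorem 1.} We reduce it to Theorem 2. Lemma 2 gives V1 and V2. The assumption on $k$ implies $k=O((\ln n)^\varepsilon)$, hence $\ln(n/k)\sim\ln n$ and $k\sim(\ln n)^\varepsilon$. So Theorem 2 applies with $c=\min(\varepsilon,1)/2$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem 2.} Condition on $X_{(n-k)}=q$. By Lemma 1 we may assume that $cL/2\le\Lambda(q)\le L$, since this event has probability tending to one. All estimates will be uniform in such $q$. Put $\tau=u/\sqrt k$ and, for $x\ge q$,
\[y=\Lambda(x)-\Lambda(q),\qquad g(x)=e^{-(D(x)-D(q))/2},\qquad h(x)=e^{-\tau y/2}.\]
Let $\|\cdot\|$ be the norm of $L^2(P_q)$. Then $\|g\|^2=e^{D(q)}\Fb(q,\gamma+t)/\Fb(q,\gamma)$ and $\|h\|^2=1/(1+\tau)$. The ratio (\ref{R}) and its exponential counterpart are
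\[R_n(u)=\prod_{i=0}^{k-1}\frac{g^2(X_{(n-i)})}{\|g\|^2},\qquad R_n^*=\prod_{i=0}^{k-1}\frac{h^2(X_{(n-i)})}{\|h\|^2}.\]
The second product is explicit:
\begin{equation}\label{star}
\ln R_n^*=k\ln(1+\tau)-\tau\bigl(k+\sqrt kZ_n\bigr)=-uZ_n-\frac{u^2}{2}+o(1).
\end{equation}
To compare the two products, we show that
\begin{equation}\label{key}
k\,\|g-h\|^2\to0.
\end{equation}

Let $b$ be the right endpoint of $J_n$, so that $\Lambda(b)=6L$. Integrating the last relation of Lemma 3, we get $|D(x)-D(q)-\tau y|\le\delta_ny/\sqrt k$ on $[q,b]$, where $\delta_n\to0$. For large $n$ the exponents of $g$ and $h$ are therefore at most $y/4$ on $[q,b]$, and $|g-h|\le\delta_nye^{y/4}/\sqrt k$ there. As $y$ is standard exponential under $P_q$,
\[k\int_q^b(g-h)^2\,dP_q\le\delta_n^2\int_0^\infty y^2e^{-y/2}\,dy\to0.\]
Beyond $b$ both functions are negligible. There $y\ge5L$, so
\[\int_b^\infty h^2\,dP_q\le\frac{n^{-5(1+\tau)}}{1+\tau}.\]
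By U, on $[b,\infty)$ the function $S(x,\gamma+t)$ is nondecreasing and at least $4\ln x$. It is thus at least $\frac12S(b,\gamma+t)+2\ln x$. By Lemma 3, $S(b,\gamma+t)\sim6L$ and $D(q)=o(L)$. Hence
\[\int_b^\infty g^2\,dP_q=e^{D(q)+\Lambda(q)}\int_b^\infty e^{-S(x,\gamma+t)}\,dx\le e^{L-3L+o(L)}\int_b^\infty\frac{dx}{x^2}\le n^{-2+o(1)}.\]
Both bounds are $o(1/k)$, which proves (\ref{key}).

Now let $\alpha\in[0,1]$ be the inner product of the unit vectors $g/\|g\|$ and $h/\|h\|$. By the triangle inequality, their distance $\sqrt{2(1-\alpha)}$ is at most $2\|g-h\|/\|h\|$. The conditional independence in Lemma 1 gives
\[E\Bigl[\bigl(\sqrt{R_n(u)}-\sqrt{R_n^*}\bigr)^2\Bigm|X_{(n-k)}=q\Bigr]=2(1-\alpha^k)\le2k(1-\alpha)\le4(1+\tau)\,k\|g-h\|^2\to0.\]
Thus $\sqrt{R_n(u)}-\sqrt{R_n^*}\xrightarrow{P}0$. By (\ref{star}) and Lemma 1, $\ln R_n^*$ converges in distribution to $N(-u^2/2,u^2)$. In particular $1/R_n^*$ is bounded in probability, so $R_n(u)/R_n^*\xrightarrow{P}1$. The theorem now follows from (\ref{star}). $\blacksquare$

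\bigskip
\noindent\textbf{Proof of Proposition 1.} (a) For integers $j\ge1$ and $m>\max(x_0,1)$, let $C_{j,m}$ be the set of $\theta$ for which (\ref{ineq}) holds with $\eta=1/j$ for all $x\ge m$. These sets are closed in $\Gamma$, so the union of their boundaries is of first category. By Lemma 2, $\bigcup_mC_{j,m}=\Gamma$ for every $j$. If $\gamma$ lies on none of the boundaries, then for every $j$ it is interior to some $C_{j,m}$. This is condition U.

(b) Take $\gamma=0$ in the family
\[S(x,\theta)=e^\theta x^2+\theta^4x^6+C(\theta),\qquad x>0,\quad\theta\in\mathbb R,\]
where the smooth function $C$ normalizes the density. For fixed $\theta$, all partial derivatives are polynomials in $x$. Moreover $S$, $S_\theta$, $S_{\theta\theta}$ and $S_{\theta\theta\theta}$ have the same degree, namely 2 if $\theta=0$ and 6 otherwise. So A1--A3 hold. The sequence $k=\lfloor\ln n\rfloor$ satisfies the assumption of Theorem 1 with $\varepsilon=1$, and for $u=1$ we have $t=k^{-1/2}$.

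Since $\Lambda(x)\sim x^2$, Lemma 1 gives $X_{(n-k)}^2/k\xrightarrow{P}1$. Consider any sequence $q=q_n>0$ with $q^2\sim k$. Given $X_1>q$, the densities of $v=X_1^2-q^2$ under $\theta=0$ and $\theta=t$ are proportional to
\[(1+v/q^2)^{-1/2}e^{-v}\qquad\text{and}\qquad(1+v/q^2)^{-1/2}\exp\left(-e^tv-\frac{(q^2+v)^3-q^6}{k^2}\right).\]
These functions are bounded by $e^{-v}$ and converge to $e^{-v}$ and $e^{-4v}$. By dominated convergence, the Hellinger affinity of the two laws tends to $\int_0^\infty2e^{-5v/2}\,dv=4/5$. Hence
\[E\bigl[\sqrt{R_n(1)}\bigm|X_{(n-k)}=q\bigr]=\bigl(4/5+o(1)\bigr)^k\to0,\]
and $R_n(1)\xrightarrow{P}0$. $\blacksquare$

\section{References}
\begin{enumerate}
\item[\bf 1] Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). \emph{Regular Variation.} Cambridge University Press.
\item[\bf 2] Falk, M. (1995). On testing the extreme value index via the POT-method. \emph{Annals of Statistics} \textbf{23}, 2013--2035.
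\item[\bf 3] Falk, M. (1998). Local asymptotic normality of truncated empirical processes. \emph{Annals of Statistics} \textbf{26 (2)}, 692--718.
\item[\bf 4] de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} New York: Springer.
\item[\bf 5] Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics} \textbf{49}, 214--224.
\item[\bf 6] Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory.} New York: Springer.
\item[\bf 7] Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics.} New York: Springer.
\item[\bf 8] Rodionov, I. V. (2016). Discrimination between close hypotheses about Weibull and log-Weibull type distributions by the higher order statistics. arXiv:1606.08628.
\item[\bf 9] Rodionov, I. V. (2017). On discrimination between two close distribution tails. arXiv:1702.05641.
\item[\bf 10] Rodionov, I. V. (2018). Discrimination of close hypotheses about the distribution tails using higher order statistics (in Russian). \emph{Teoriya Veroyatnostei i ee Primeneniya} \textbf{63 (3)}, 447--467.
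\end{enumerate}

\end{document}
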